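# Near-Optimal Sparsity for Bounded Online Kernel Methods

Claude

*Autonomous unpublished manuscript*

The Sparse Passive-Aggressive (SPA) algorithm of Lu, Sahoo, Zhao, and Hoi limits the number of support vectors used over an entire online run. With $B$ of them in expectation, it makes at most $2L+U^2T/B$ expected mistakes in $T$ rounds, where $L$ is the hinge loss of any classifier of norm at most $U$. In this article, we determine the optimal trade-off up to a factor $O(\log^2(1/\epsilon))$. For every bounded kernel, $O(U^2\epsilon^{-1}\log^2(1/\epsilon)\log T)$ expected support vectors suffice for $(\frac12+\epsilon)L$ mistakes plus an additive term of the same order. For large $T$, $\Omega(U^2\epsilon^{-1}\log T)$ are necessary. The same number of stored instances serves any number of kernels. The algorithm behind this bound is not computationally efficient, so we also give a simple efficient one, which is optimal up to constants for each fixed $\epsilon$. It replaces the SPA bound by $L+\max\{U^2,Te^{-B/(4U^2)}\}$.

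Additional Key Words and Phrases: Online learning, kernel methods, mistake bounds, sparsity

## 1 INTRODUCTION

Most budget kernel learners limit the number of support vectors (SVs) held at one time. A more demanding measure is the number $N$ of instances that *ever* serve as SVs. This number governs the size of the averaged classifier used in online-to-batch conversion.

Lu et al. [14] designed SPA to control $N$. Let $M$ be the number of mistakes and $L(f)$ the cumulative hinge loss of $f$. With the best learning rate, their Theorems 5.1 and 5.2 give
$$
\mathbb E[N]\le B,\qquad \mathbb E[M]\le 2L(f)+\frac TB\|f\|^2. \tag{1}
$$
This guarantee has two limitations. First, its additive term is comparable to the Perceptron's only when $B$ is proportional to $T$. Second, its coefficient is $2$, whereas randomized prediction without a budget can approach $\frac12$. Random labels and $f=0$ show that $\frac12$ cannot be beaten. Known budget bounds [10, 12, 13] approach their limiting coefficient at rate $1/\sqrt B$.

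We remove both limitations with two algorithms, Sparse Dual Averaging (SDA) and Sparse Random-Level learning (SRL). In the table, $\|f\|\le U$ and $Q=\Theta(U^2\epsilon^{-1}\log^2(1/\epsilon)\log T)$.

| Algorithm | Expected mistakes | Expected $N$ |
|---|---|---|
| SPA [14] | $2L(f)+U^2T/B$ | $B$ |
| Ahpatron [12] | $(1+\epsilon)L(f)+O(U^2/\epsilon)$ | $\Theta(T)$ in the worst case |
| SDA (Theorem 5.1) | $(\frac12+\epsilon)L(f)+U^2/(2\epsilon)$ | $U^2\epsilon^{-2}\ln(1+\epsilon^2T/U^2)$ |
| SRL (Theorem 5.2) | $(\frac12+\epsilon)L(f)+3Q$ | $2Q$ |

Gaining a factor of two by randomizing the prediction is standard. The contribution is the dependence of $N$ on $T$ and $\epsilon$. Theorem 5.3 shows that SRL is optimal up to $O(\log^2(1/\epsilon))$. It also shows that, for a fixed coefficient, SDA attains every achievable dependence on $\|f\|$ up to constants. Theorem 5.4 shows that a worst-case cap on the SV size forces $\Omega(U^2/\epsilon^2)$, so the expected budget in (1) is strictly more powerful than a cap.

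Section 2 discusses earlier work, and Sections 3 and 4 present the two algorithms. Section 5 proves the upper and lower bounds, and Section 6 concludes.

## 2 RELATED WORK

We review three lines of work and identify the ideas taken from each.

### 2.1 Online Learning

SDA combines dual averaging [15] with importance-weighted sampling [4, 14, 20]. Its sampling rate decays as in reservoir sampling [19]. It pays for its step size with slack in the margin, as in [12].

SRL applies Hedge [7] to experts that guess the updates of a mistake-bounded learner. This device is due to Ben-David et al. [1], and was extended to real-valued classes in [16]. Raman et al. [17] restricted such experts to a random subsample of rounds. Learning the increments between successive scales is the chaining method [3, 8]. Drawing one term of a telescoping sum at random is known from multilevel Monte Carlo [18]. Our new ingredient is Proposition 1, which makes each rescaled increment a valid prediction and keeps the sum under control when some scales fail.

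### 2.2 Kernel Methods

The Randomized Budget Perceptron [2], the Forgetron [6], and Ahpatron [12] hold $B$ SVs at a time. Ahpatron, the sharpest of these, makes $L(f)+O(UL(f)/\sqrt B+U\sqrt B)$ mistakes for $U\le\sqrt B/4$. All three insert an SV after every mistake, so $N$ is linear in $T$ on noisy data.

The closest work is [13, 14, 20], which controls $N$ itself. Zhang et al. [20] treat smooth losses, with an SV count that grows with the cumulative loss. A precursor of [14] proves hinge regret $O(UT/\sqrt B)$ [13]. Polylogarithmic model sizes are known under spectral decay [9], which we do not assume.

In batch learning, Cotter et al. [5] showed that $\Theta(U^2)$ SVs are necessary and sufficient for a randomized classifier whose error is comparable to the hinge loss. Theorem 5.3 repeats an orthogonal-points construction like theirs over phases of growing length.

### 2.3 Multiple-Kernel Learning

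The multiple-kernel version of SPA keeps an SV set for each of its $m$ kernels. For a fixed buffer and convex losses, Li and Liao [10] found the worst-case regret rate $\max\{\sqrt T,T/\sqrt B\}$. Their later hinge-loss bound carries a factor $\sqrt m$, which they avoid for smooth losses by sharing the buffer [11]. Our rate $T/B$ does not conflict with their lower bound, because it concerns mistakes under an expected budget.

## 3 SPARSE DUAL AVERAGING WITH KERNELS

This section specifies the learning model and presents the efficient algorithm.

### 3.1 Problem Setting and Preliminaries

Let $\kappa$ be a kernel with $\kappa(\mathbf x,\mathbf x)\le1$, and let $\mathcal H_\kappa$ be its reproducing kernel Hilbert space. A *sequence* consists of at most $T$ examples $(\mathbf x_t,y_t)$ with $y_t\in\{-1,+1\}$. As in [14], it is arbitrary but fixed in advance. We write
$$
\ell_t(f)=[1-y_tf(\mathbf x_t)]_+,\qquad L(f)=\sum_t\ell_t(f),\qquad \bar L(f)=\sum_t\min\{2,\ell_t(f)\}\le L(f).
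$$

Before seeing $\mathbf x_t$, a learner chooses an SV set $S_t\subseteq\{1,\dots,t-1\}$. Its prediction $\hat y_t$ may be random and may depend on the past in any way. However, it may depend on $\mathbf x_t$ only through the values $\kappa(\mathbf x_s,\mathbf x_t)$ with $s\in S_t$. We set
$$
M=\sum_t\mathbb I(\hat y_t\ne y_t),\qquad N=\Big|\bigcup_tS_t\Big|.
$$
Our lower bounds cover all such learners. Our algorithms are more restricted: they store an instance on arrival or never use it again.

Let $\operatorname{clip}_r(u)$ be the median of $-r,u,r$, and let $\operatorname{sign}(0)=1$. To *predict with score* $p$ means to output $+1$ with probability $(1+\operatorname{clip}_1(p))/2$. In that case
$$
2\Pr(\hat y\ne y)\le[1-yp]_+. \tag{2}
$$

A *profile* is a nondecreasing function $A:[0,\infty)\to[0,\infty]$ with $A(s)\ge s$ that is finite at some $s>0$. It specifies the additive term allowed against classifiers of squared norm $s$.

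### 3.2 Sparse Dual Averaging Algorithm (SDA)

Call a round *active* if the current classifier has positive hinge loss. In the analysis of SPA, every mistake is sampled at the same rate. SDA instead samples the $k$th active round with probability
$$
q_k=\sup_{s>0}\frac{s}{A(s)+\epsilon^2k}. \tag{3}
$$
These numbers lie in $(0,1]$ and are nonincreasing in $k$.

**ALGORITHM 1:** Sparse Dual Averaging (**SDA**)

> **Input:** $\epsilon\in(0,\frac12]$ and a profile $A$. **Initialize:** $\theta=0$, $k=1$.
>
> **for** $t=1,2,\dots$ **do**
> 1. Set $f_t=2\epsilon q_k\theta$, predict with score $f_t(\mathbf x_t)$, and receive $y_t$.
> 2. If $\ell_t(f_t)>0$, draw $Z_k\sim\text{Bernoulli}(q_k)$, add $(Z_k/q_k)\,y_t\kappa(\mathbf x_t,\cdot)$ to $\theta$, and increase $k$ by one.

Each round costs one kernel evaluation per stored instance.

## 4 BOUNDED MULTIPLE-KERNEL LEARNING WITH A RANDOM LEVEL

We now reduce the dependence on $\epsilon$ from quadratic to nearly linear. We present the construction for $m$ kernels, since this takes no extra work. The case $m=1$ is the setting of Section 3.

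### 4.1 Problem Setting and Preliminaries

Let $\kappa_1,\dots,\kappa_m$ satisfy $\kappa_i(\mathbf x,\mathbf x)\le1$. The kernels share the stored instances, and $N$ counts each instance once. Fix $U\ge1$ and $\epsilon\in(0,\frac12]$. Put $J=\lceil\log_2(2/\epsilon)\rceil$ and, for $0\le j\le J$,
$$
r_j=1-2^{-j},\qquad \sigma_j=2^{-j-2},\qquad d_j=\frac{U^2}{\sigma_j^2},\qquad \eta_j=\frac{\epsilon2^j}{64J}.
$$
Since $J\ge2$ and $2/\epsilon\le2^J<4/\epsilon$, we have $r_J\ge1-\epsilon/2$ and $\eta_j\le1/32$.

### 4.2 Sparse Random-Level Algorithm (SRL)

The idea is to expand the clipped value of $f(\mathbf x)$ into digits in $[-1,1]$ with weights $2^{-j}$. Digit $j$ needs $f(\mathbf x)$ only to accuracy $\sigma_j$. A learner that follows digit $j$ with probability about $2^{-j}$ reproduces the whole expansion in expectation, and it rarely pays for high accuracy.

For $j\ge1$, a coarse estimate $v$, and a fine estimate $u$, define the digit
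$$
\psi_j(v,u)=2^j\big(\operatorname{clip}_{r_j}(u)-\operatorname{clip}_{r_{j-1}}(\tilde u)\big),\qquad \tilde u=u+\operatorname{clip}_{3\sigma_j}(v-u).
$$
The median is 1-Lipschitz in the maximum norm. Hence $|\psi_j|\le2^j\max\{3\sigma_j,\,r_j-r_{j-1}\}=1$.

**Proposition 1.** *Let $z,u_0,\dots,u_J\in\mathbb R$ and $y\in\{-1,+1\}$. Let $G=\{j\ge1:|u_j-z|\le\sigma_j\}$. Then*
$$
\sum_{j\in G}2^{-j}\big(1-y\,\psi_j(u_{j-1},u_j)\big)\le\min\{2,[1-yz]_+\}.
$$

*Proof.* The digits are odd functions, so we may assume $y=1$. Define
$$
D_j(u)=r_j-\operatorname{clip}_{r_j}(u)=\min\{2r_j,[r_j-u]_+\}\ge0.
$$
The $j$th summand equals $D_j(u_j)-D_{j-1}(\tilde u_j)$, where $\tilde u_j=u_j+\operatorname{clip}_{3\sigma_j}(u_{j-1}-u_j)$.

Let $h<j$ be consecutive elements of $G$. We claim that $D_{j-1}(\tilde u_j)\ge D_h(u_h)$. If $h=j-1$, then $|u_h-u_j|\le\sigma_h+\sigma_j=3\sigma_j$, so $\tilde u_j=u_h$ and equality holds. If $h\le j-2$, then
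$$
\tilde u_j\le z+4\sigma_j\le u_h+2\sigma_h,\qquad r_{j-1}-r_h\ge2^{-h-1}=2\sigma_h.
$$
Thus $r_{j-1}-\tilde u_j\ge r_h-u_h$ and $r_{j-1}\ge r_h$, which gives the claim.

If $G$ is empty, there is nothing to prove. Otherwise the sum telescopes to at most $D_j(u_j)$ with $j=\max G$. This is at most $\min\{2,[1-z]_+\}$, because $r_j-u_j\le1-2^{-j}-z+\sigma_j\le1-z$. □

The learner does not know $f$, so it learns each digit from experts. Let $Z_s^j\in\{0,1\}$ indicate that level $j$ stores $\mathbf x_s$. A *level-$j$ script* is a vector $\xi\in\{-1,0,1\}^T$ with at most $d_j$ nonzero entries. Under kernel $\kappa_i$, its estimate at round $t$ is $g_t(\mathbf x_t)$, where
$$
g_t=\sigma_j\sum_{s<t}\xi_sZ_s^j\,\kappa_i(\mathbf x_s,\cdot). \tag{4}
$$
Level $0$ has a single script, whose estimate is always $0$.

Level $j\ge1$ has two experts for each choice of a kernel, a level-$(j-1)$ script, and a level-$j$ script. Let $v$ and $u$ be the estimates of these two scripts. The *digit expert* outputs $\psi_j(v,u)$, and the *sign expert* outputs $2\operatorname{sign}(u)$. The sign experts serve to keep the number of active rounds small.

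**ALGORITHM 2:** Sparse Random-Level learning (**SRL**)

> **Input:** $U,\epsilon,T$, and the kernels.
>
> **Initialize:** Give every expert weight $1$. Draw $\Lambda\in\{1,\dots,J\}$ once, with $\Pr(\Lambda=j)=2^{-j}/r_J$.
>
> **for** $t=1,2,\dots$ **do**
> 1. For each $1\le j\le\Lambda$, let $p_t^j$ be the weighted mean output of the level-$j$ experts.
> 2. Predict with score $p_t^\Lambda$ and receive $y_t$.
> 3. Call level $j\le\Lambda$ *active* if $y_tp_t^j<1$. At an inactive level, set $Z_t^j=0$.
> 4. At each active level $j$, multiply the weight of every expert $e$ by $\exp(\eta_jy_te_t)$, where $e_t$ is its output. If this is the level's $k$th active round, draw $Z_t^j\sim\text{Bernoulli}\big(d_j/(d_j+\eta_jk)\big)$.

## 5 THEORETICAL ANALYSIS

We first prove the guarantees of the two algorithms, and then the lower bounds.

**Theorem 5.1.** *For every sequence, every $\epsilon\in(0,\frac12]$, every profile $A$, and every $f\in\mathcal H_\kappa$, SDA satisfies*
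$$
2\,\mathbb E[M]\le\mathbb E\Big[\sum_t\ell_t(f_t)\Big]\le(1+2\epsilon)L(f)+\frac{A(\|f\|^2)}{\epsilon},
$$
$$
\mathbb E[N]\le\sum_{k=1}^Tq_k\le\frac1{\epsilon^2}\int_0^\infty\ln\Big(1+\frac{\epsilon^2T}{A(s)}\Big)\,ds.
$$

*Proof.* The first inequality follows from (2). Let $t_1<\dots<t_K$ be the active rounds. The first round is active, so $K\ge1$. Put $z_k=y_{t_k}\kappa(\mathbf x_{t_k},\cdot)$, $\theta_k=\sum_{i\le k}Z_iz_i/q_i$, and $q_0=1$. Expanding the square and using $q_k\le q_{k-1}$ gives
$$
\epsilon q_k\|\theta_k\|^2\le\epsilon q_{k-1}\|\theta_{k-1}\|^2+\frac{Z_k}{q_k}\big(\langle f_{t_k},z_k\rangle+\epsilon\big).
$$
Let $u=(1+2\epsilon)f$, so that $\|u\|\le2\|f\|$. We sum over $k$ and use $\langle u,\theta_K\rangle\le\epsilon q_K\|\theta_K\|^2+\|u\|^2/(4\epsilon q_K)$. Together with (3), this yields
$$
\sum_{k\le K}\frac{Z_k}{q_k}\big(\langle u-f_{t_k},z_k\rangle-\epsilon\big)\le\frac{\|f\|^2}{\epsilon q_K}\le\frac{A(\|f\|^2)}\epsilon+\epsilon K. \tag{5}
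$$
On an active round,
$$
\langle u-f_{t_k},z_k\rangle-\epsilon\ \ge\ \ell_{t_k}(f_{t_k})-(1+2\epsilon)\ell_{t_k}(f)+\epsilon.
$$
The event $\{k\le K\}$, the round $t_k$, and the classifier $f_{t_k}$ are determined before $Z_k$ is drawn. Taking expectations in (5) therefore replaces each $Z_k/q_k$ by $1$. The terms $\epsilon\,\mathbb E[K]$ cancel. Since $f_t$ has no loss on inactive rounds, the loss bound follows.

Finally, $\mathbb E[N]\le\sum_{k\le T}q_k$. Monotonicity of $A$ gives $q_k\le\int_0^\infty(A(s)+\epsilon^2k)^{-1}ds$. It remains to apply $\sum_{k=1}^T(a+\epsilon^2k)^{-1}\le\epsilon^{-2}\ln(1+\epsilon^2T/a)$ under the integral. □

**Remark.** The table in Section 1 uses $A=U^2$ on $[0,U^2]$. Here and below, $A=\infty$ outside the stated interval. Now take $\epsilon=\frac12$, so that $\mathbb E[M]\le L(f)+A(\|f\|^2)$. Since $\ln(1+e^x/4)\le x$ for $x\ge1$, both of the following profiles give $\mathbb E[N]\le B$:

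(i) For a known norm bound $U$ and $B\ge4U^2$, take $A=\max\{U^2,Te^{-B/(4U^2)}\}$ on $[0,U^2]$.

(ii) Without a norm bound, take $A(s)=\max\{s,Te^{-\sqrt{B/(8s)}}\}$ on $[0,B/8]$.

Predicting $\operatorname{sign}(f_t(\mathbf x_t))$, as SPA does, at most doubles the mistake bound. For i.i.d. data, convexity shows that the averaged classifier has expected hinge risk at most $1+2\epsilon$ times that of $f$, plus $A(\|f\|^2)/(\epsilon T)$.

SDA can also obey a cap. Let $\mu=\sum_{k\le T}q_k$. The coins $Z_1,\dots,Z_T$ may be drawn independently in advance, and $\mathbb E\exp(\sum_kZ_k)\le e^{2\mu}$. Hence $\Pr(\sum_kZ_k>2\mu+\ln T)\le1/T$. Refusing to store more than $2\mu+\ln T$ instances therefore costs at most one expected mistake.

The next theorem is our main result.

**Theorem 5.2.** *Let $U\ge1$, $\epsilon\in(0,\frac12]$, $J=\lceil\log_2(2/\epsilon)\rceil$, and $Q=2^{10}U^2J^2\epsilon^{-1}\ln(3T)$. On every sequence, SRL satisfies $\mathbb E[N]\le2Q$. Moreover, for every $i\le m$ and every $f\in\mathcal H_{\kappa_i}$ with $\|f\|\le U$,*
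$$
\mathbb E[M]\le\Big(\frac12+\epsilon\Big)\bar L(f)+3Q+\frac{30J\ln m}{\epsilon}.
$$

*Proof.* The evolution of level $j$ depends only on the sequence and on the coins of levels $1,\dots,j$. We may therefore imagine that all $J$ levels are run and that $\Lambda$ is drawn independently of them. Let $\mathcal A_j$ be the set of active rounds of level $j$, and let $K_j=|\mathcal A_j|$. By (2),
$$
2r_J\,\mathbb E[M]\le\sum_{j=1}^J2^{-j}\,\mathbb E\sum_{t\in\mathcal A_j}(1-y_tp_t^j). \tag{6}
$$
We also record that
$$
\ln(3T)\sum_{j=1}^J\frac{2^{-j}d_j}{\eta_j}=Q,\qquad \sum_{j=1}^J2^{-j}\eta_j=\frac\epsilon{64},\qquad \sum_{j=1}^J\frac{2^{-j}}{\eta_j}\le\frac{22J}\epsilon. \tag{7}
$$

*Step 1: support vectors.* The expected number of instances stored by level $j$ is at most
$$
\sum_{k=1}^T\frac{d_j}{d_j+\eta_jk}\le\frac{d_j}{\eta_j}\ln(3T).
$$
The algorithm runs this level with probability $\Pr(\Lambda\ge j)\le2^{1-j}$. By (7), $\mathbb E[N]\le2Q$.

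*Step 2: regret within a level.* There are at most $(2T+1)^{d_j}$ level-$j$ scripts, and $d_{j-1}=d_j/4$. So the logarithm of the number of level-$j$ experts is at most
$$
H_j=\ln m+2d_j\ln(3T).
$$
All outputs lie in $[-2,2]$. By Hoeffding's lemma, an active round raises the logarithm of the total weight by at most $\eta_jy_tp_t^j+2\eta_j^2$. The total weight is at least the weight of any single expert. Hence, for every realization of the coins and every level-$j$ expert $e$,
$$
\sum_{t\in\mathcal A_j}y_t(e_t-p_t^j)\le\frac{H_j}{\eta_j}+2\eta_jK_j. \tag{8}
$$
In particular, $e$ may be chosen after seeing the coins.

*Step 3: scripts that follow $f$.* For each $j\ge1$, we define a script $\xi^j$ recursively. Let $g_t^j$ be its function (4) under $\kappa_i$. Call level $j$ *accurate* at round $t$ if $|g_t^j(\mathbf x_t)-f(\mathbf x_t)|\le\sigma_j$. If the level is inaccurate and $Z_t^j=1$, set $\xi_t^j=\operatorname{sign}(f(\mathbf x_t)-g_t^j(\mathbf x_t))$. Otherwise set $\xi_t^j=0$.

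Whenever $\xi_t^j\ne0$,
$$
\|f-g_{t+1}^j\|^2\le\|f-g_t^j\|^2-2\sigma_j|f(\mathbf x_t)-g_t^j(\mathbf x_t)|+\sigma_j^2\le\|f-g_t^j\|^2-\sigma_j^2.
$$
This happens at most $U^2/\sigma_j^2=d_j$ times, so $\xi^j$ is a valid script.

Let $I_j$ count the rounds at which level $j$ is active and inaccurate. Both properties, and the sampling probability, are determined before $Z_t^j$ is drawn. So $\mathbb E[I_j]$ equals the expected sum of the inverse sampling probabilities over those of these rounds with $Z_t^j=1$. There are at most $d_j$ such rounds, and each inverse probability is at most $1+\eta_jK_j/d_j$. Therefore
$$
\mathbb E[I_j]\le d_j+\eta_j\mathbb E[K_j]. \tag{9}
$$

*Step 4: the number of active rounds.* Apply (8) to the sign expert given by $\kappa_i,\xi^{j-1},\xi^j$, where $\xi^0$ is the level-0 script. On an active round,
$$
y_t(e_t-p_t^j)\ge1-4\,\mathbb I\big(\operatorname{sign}(g_t^j(\mathbf x_t))\ne y_t\big).
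$$
If the sign is wrong at an accurate round, then $y_tf(\mathbf x_t)\le\sigma_j\le\frac18$. Such a round contributes at least $\frac78$ to $\bar L(f)$. Consequently,
$$
K_j\le\tfrac{32}7\bar L(f)+4I_j+H_j/\eta_j+2\eta_jK_j.
$$
Take expectations and use (9), together with $\eta_j\le1/32$ and $64d_j\le H_j/\eta_j$. We obtain $\frac{13}{16}\mathbb E[K_j]\le\frac{32}{7}\bar L(f)+\frac{17}{16}H_j/\eta_j$, and hence
$$
\mathbb E[K_j]\le6\bar L(f)+2H_j/\eta_j. \tag{10}
$$

*Step 5: combining the levels.* Let $\psi_t^j=\psi_j(g_t^{j-1}(\mathbf x_t),g_t^j(\mathbf x_t))$, with $g_t^0=0$. Let $Y_j$ be the sum of $1-y_t\psi_t^j$ over all rounds at which level $j$ is accurate. Since $0\le1-y_t\psi_t^j\le2$, inequality (8) for this digit expert gives
$$
\sum_{t\in\mathcal A_j}(1-y_tp_t^j)\le Y_j+2I_j+H_j/\eta_j+2\eta_jK_j.
$$
By (9) and (10), the expectation of the right side is at most
$$
\mathbb E[Y_j]+2d_j+H_j/\eta_j+4\eta_j\mathbb E[K_j]\ \le\ \mathbb E[Y_j]+24\eta_j\bar L(f)+2H_j/\eta_j.
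$$
Proposition 1, applied at each round with $z=f(\mathbf x_t)$ and $u_j=g_t^j(\mathbf x_t)$, gives $\sum_j2^{-j}Y_j\le\bar L(f)$. Substituting into (6) and using (7),
$$
2r_J\,\mathbb E[M]\le\Big(1+\frac{3\epsilon}8\Big)\bar L(f)+4Q+\frac{44J\ln m}\epsilon.
$$
The theorem follows from $r_J\ge1-\epsilon/2\ge\frac34$ and $1+3\epsilon/8\le(1+2\epsilon)(1-\epsilon/2)$. □

**Remark.** The SV bound does not depend on $m$. The mistake bound uses the capped loss $\bar L$, so no single outlier contributes more than $1+2\epsilon$ to it.

For $m=1$ and a given budget $B$, choose $\epsilon=\tilde\Theta(U^2/B+U/\sqrt T)$, where the tilde hides powers of $\log T$. Since $\bar L(f)\le2T$,
$$
\mathbb E[N]\le B,\qquad \mathbb E[M]\le\tfrac12\bar L(f)+\tilde O\Big(\frac{U^2T}B+U\sqrt T\Big). \tag{11}
$$
If this $\epsilon$ exceeds $\frac12$, then (11) holds trivially with no SVs. In particular, an excess of $\tilde O(U\sqrt T)$ over $\frac12\bar L(f)$ needs only $U\sqrt T$ expected SVs. Bounds of order $UT/\sqrt B$ need $B=\tilde\Omega(T)$ for the same excess.

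We now turn to lower bounds. A learner *has guarantee $(c,A)$* if $\mathbb E[M]\le cL(f)+A(\|f\|^2)$ for every $f$ and every sequence of length at most $T$.

**Theorem 5.3.** *Let $\kappa$ be a Gaussian kernel, or the linear kernel on unit vectors, in sufficiently high dimension. Let $A$ be a profile. Suppose that a learner has guarantee $(c,A)$ and satisfies $\mathbb E[N]\le B$ on every sequence.*

*(i) If $c=\frac12+\epsilon$ with $\epsilon\in(0,\frac12]$, then for every $U\ge2$ with $A(U^2)<\infty$,*
$$
B\ge\frac{U^2}{160\,\epsilon}\Big\lfloor\log_5\frac{\epsilon T}{2A(U^2)}\Big\rfloor.
$$

*(ii) If $c\ge\frac12$ and $R=\lceil8c\rceil+1$, then*
$$
B\ge\frac12\sum_{i\ge1}\max\Big\{0,\Big\lfloor\log_R\frac T{16A(4i)}\Big\rfloor\Big\}.
$$

*Proof.* Suitably scaled basis vectors satisfy $\kappa(\mathbf v,\mathbf v)=1$ and $\kappa(\mathbf v,\mathbf v')=\rho$ for $\mathbf v\ne\mathbf v'$, with a constant $\rho\in[0,\frac12]$. We build a random sequence in phases. Phase $k$ has its own set $V_k$ of $n_k$ such points, half of them labeled $+1$ and half $-1$. It consists of $T_k$ independent uniform draws from $V_k$.

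Let $n_k\nu_k$ be the expected number of rounds of phase $k$ that lie in $\bigcup_tS_t$. Then $B\ge\sum_kn_k\nu_k$.

Consider a round of phase $k$ at which $S_t$ contains $a$ rounds of that phase. All but at most $a$ points of $V_k$ have identical kernel values with the SVs. The conditional error probability is therefore at least $\frac12-a/n_k$. So phase $k$ causes at least $T_k(\frac12-\nu_k)$ expected mistakes.

For $\gamma\in(0,1]$, let
$$
f^{(k)}=\frac\gamma{1-\rho}\sum_{\mathbf v\in V_k}y_{\mathbf v}\,\kappa(\mathbf v,\cdot).
$$
The labels in $V_k$ sum to zero. Hence $f^{(k)}(\mathbf v)=\gamma y_{\mathbf v}$ on $V_k$, $f^{(k)}$ vanishes on the other phases, and $\|f^{(k)}\|^2\le2\gamma^2n_k$. We apply the guarantee to $f^{(k)}$ on the prefix that ends with phase $k$. On that prefix, $L(f^{(k)})=\sum_{h\le k}T_h-\gamma T_k$.

(i) Write $D=A(U^2)$ and $K=\lfloor\log_5(\epsilon T/(2D))\rfloor$. We may assume $K\ge1$. For $k=1,\dots,K$, take
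$$
\gamma=\frac{2\epsilon}c,\qquad n_k=n=2\Big\lfloor\frac{U^2}{4\gamma^2}\Big\rfloor\ge\frac{U^2}{64\epsilon^2},\qquad T_k=5^{k-1}\Big\lceil\frac{4D}\epsilon\Big\rceil.
$$
The total length is at most $T$, and $\|f^{(k)}\|\le U$. The guarantee gives
$$
\sum_{h\le k}T_h\nu_h\ \ge\ 2\epsilon T_k-\epsilon\sum_{h\le k}T_h-D\ \ge\ \Big(2-\frac54-\frac14\Big)\epsilon T_k=\frac{\epsilon T_k}2.
$$
Dividing by $T_k$ and summing over $k$ gives $\frac54\sum_h\nu_h\ge K\epsilon/2$. Therefore $B\ge2nK\epsilon/5\ge KU^2/(160\epsilon)$.

(ii) Take $\gamma=1$. For each $k\ge0$ with $R^k\le T/2$, let
$$
T_k=R^k,\qquad n_k=2\,\big|\{i\ge1:8A(4i)\le R^k\}\big|,
$$
and omit the phases with $n_k=0$. The total length is at most $T$. We have $A(\|f^{(k)}\|^2)\le T_k/8$ and $cL(f^{(k)})\le cT_k/(R-1)\le T_k/8$. Counting only the mistakes of phase $k$ gives $\nu_k\ge\frac14$. Thus
$$
B\ge\frac14\sum_kn_k=\frac12\sum_{i\ge1}\big|\{k:8A(4i)\le R^k\le T/2\}\big|,
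$$
which implies the claim. □

**Remark.** Theorem 5.3 has three consequences.

First, take $A(U^2)=3Q$ in (i), with $T$ large and $T\ge(U/\epsilon)^3$. Then $B=\Omega(U^2\epsilon^{-1}\log T)$. So the SV bound of Theorem 5.2 is optimal up to a factor $O(\log^2(1/\epsilon))$.

Second, suppose that $c=\frac12$ and $D=A(U^2)\le T/20$. The guarantee then also holds with $\epsilon=10D/T$, and (i) gives $D\ge U^2T/(1600B)$. So the budget term in (11) is optimal up to logarithms.

Third, SDA matches every learner up to constants. Suppose that a learner as in Theorem 5.3 has guarantee $(c,A)$ with $c\ge1$ and expected budget $B$. Let $A'(s)=16R\,A(\max\{s,4\})$ where this is at most $T$, and let $A'(s)=\infty$ elsewhere. SDA with $\epsilon=\frac12$ and profile $A'$ satisfies
$$
\mathbb E[M]\le L(f)+16R\,A(\max\{\|f\|^2,4\}),\qquad \mathbb E[N]\le128B\ln R.
$$
The mistake bound is trivial where $A'=\infty$, and if $A'$ is infinite everywhere then no SVs are needed. For the SV bound, put $a_i=T/(16A(4i))$. Split the integral in Theorem 5.1 into $[0,8)$ for $i=1$ and $[4i,4i+4)$ for $i\ge2$. On the $i$th piece the integrand vanishes unless $a_i\ge R$, and it is then at most $\ln a_i\le2\lfloor\log_Ra_i\rfloor\ln R$. Part (ii) now gives the bound. For $\frac12<c<1$, the same argument works with $\epsilon=c-\frac12$ and constants depending on $c$.

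SRL stores many more than $Q$ instances on the rare runs where $\Lambda$ is large. The last theorem shows that such runs are unavoidable for small $\epsilon$, even if SVs may be replaced.

**Theorem 5.4.** *Let $\kappa$ be the linear kernel on unit vectors in sufficiently high dimension, and let $U\ge4$ and $\epsilon\in(0,\frac18]$. Suppose that a learner has guarantee $(\frac12+\epsilon,A)$ with $A(U^2)<\epsilon^2T/4$. If $|S_t|\le B$ always holds for an integer $B\ge1$, then $B>2^{-14}U^2/\epsilon^2$.*

*Proof.* Suppose that $B\le2^{-14}U^2/\epsilon^2$. Put $n=16B$, $k=\lceil\log_4(1/\epsilon)\rceil$, and $\gamma=8\epsilon$. Take orthonormal vectors $\mathbf e_0$, $\mathbf e_{j,i}$ for $j\le2k$ and $i\le n$, and $\mathbf e'_t$ for $t\le T$.

At round $t$, draw $i_1,\dots,i_{2k}$ independently and uniformly from $\{1,\dots,n\}$. Form one negative candidate, and one positive candidate for each $k$-subset $G$ of $\{1,\dots,2k\}$:
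$$
\mathbf x^-=\frac{\mathbf e_0}{\sqrt2}+\frac1{2\sqrt k}\sum_{j\le2k}\mathbf e_{j,i_j},\qquad
\mathbf x^+_G=\frac{\mathbf e_0}{\sqrt2}+\frac1{2\sqrt k}\sum_{j\in G}\mathbf e_{j,i_j}+\frac{\mathbf e'_t}2.
$$
All candidates are unit vectors. Present one of them uniformly at random, so that each has probability $p=1/\big(1+\binom{2k}k\big)\ge4^{-k}\ge\epsilon/4$.

The classifier $f=\sqrt2(1+\gamma)\mathbf e_0-\frac{2\gamma}{\sqrt k}\sum_{j,i}\mathbf e_{j,i}$ satisfies $\|f\|^2\le8+8\gamma^2n\le U^2$. It takes the value $1$ on positive candidates and $1-\gamma$ on negative ones. Thus $\mathbb E[L(f)]=(2-\gamma)pT$.

Call $j$ *exposed* if $\mathbf e_{j,i_j}$ occurs in a current SV. Given the past and $S_t$, the indices are exposed independently, each with probability at most $\frac1{16}$. More than $k$ are exposed with probability at most $\binom{2k}k16^{-k}\le\epsilon$.

Otherwise, some $G$ contains every exposed index. Then $\mathbf x^-$ and $\mathbf x_G^+$ have the same kernel values with all SVs and opposite labels, so the conditional error probability is at least $p$. The guarantee now gives
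$$
(1-\epsilon)pT\le\big(\tfrac12+\epsilon\big)(2-\gamma)pT+A(U^2)\le(1-2\epsilon)pT+A(U^2).
$$
Hence $A(U^2)\ge\epsilon pT\ge\epsilon^2T/4$, a contradiction. □

**Remark.** In this range, capped SDA is within a factor $O(\log T)$ of the smallest possible cap. The exponent of $1/\epsilon$ is therefore two under a cap and one under an expected budget.

## 6 CONCLUSIONS

For large $T$, the expected number of support vectors needed over a whole run to make $(\frac12+\epsilon)L(f)+O(Q)$ mistakes is $U^2\epsilon^{-1}\log T$, up to a factor $O(\log^2(1/\epsilon))$. For each fixed coefficient above $\frac12$, the efficient SDA algorithm attains the entire optimal trade-off up to constants. Its budget-dependent term decays exponentially in $B/U^2$, whereas that of SPA decays as $U^2/B$.

Two questions remain open. The first is whether the factor $\log^2(1/\epsilon)$ is necessary. The second is computational: SRL maintains up to $mT^{O(U^2/\epsilon^2)}$ expert weights, and we do not know whether a polynomial-time learner can match its dependence on $\epsilon$.
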